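# Which Ontologies Can Be Learned One Category at a Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ontology lets unlabeled data supervise many related classification tasks. The theory of this effect optimizes over all categories jointly, while practical systems train a separate learner for each category and couple the learners through the ontology. We determine the cost of this separation for every Boolean ontology, with no independence assumption on the data.

Suppose that each category has a class of VC-dimension $d$, accessed through its own empirical risk minimizer, and that violating the ontology on at most a $\delta$ fraction of the data guarantees accuracy. Joint optimization needs $\tilde O(d/\delta)$ unlabeled examples. Separate learners match this for Horn ontologies without recursion. With linear recursion they need $\tilde\Theta(d/\delta^k)$ examples, for an explicit integer $k\ge2$. For all other Horn ontologies the number grows as $2^{\Theta(1/\delta)}$. If no renaming of the labels makes the ontology Horn, no amount of data is enough. The lower bounds are unconditional and allow exponentially many calls to the learners.

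## 1. Introduction

**Overview** Balcan, Blum and Mansour (2013), whom we cite as BBM, model the learning of $L$ categories, each with its own features, under an ontology that lists the legal combinations of labels. The *unlabeled error* of a classifier is the probability that it outputs an illegal combination. They prove that, under independence conditions, a nondegenerate classifier with small unlabeled error is accurate.

One still has to find such a classifier. Outside small discrete domains, BBM assume either an oracle that optimizes over all categories at once, or an idealized procedure that proposes safe extensions of a hypothesis. We ask when an ordinary supervised learner for each category can do the job, and how much data this takes.

**Motivation** The NELL system (Carlson et al., 2010), which motivated BBM, is built from separate learners. Each starts from seeds and labels new instances, and the ontology filters these labels before the next round of training. The design is modular: adding a category means adding one learner.

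Iteration is needed because real views are dependent. Under the weak dependence condition of BBM, two rounds suffice (Section 3.4). Without it, information may have to pass from the seeds through long chains of inferences, and errors accumulate along the way. A designer would like to know which axioms keep this accumulation under control.

**Our Results** We allow an arbitrary distribution. We ask the algorithm to learn every category for which consistency implies correctness, meaning that agreement with the seeds and unlabeled error at most $\delta$ force accuracy on that category. Theorem 1 classifies all ontologies by the number of examples that separate learners need.

| Ontology | Example | Unlabeled examples |
|---|---|---|
| Horn, no recursion | a taxonomy with NAND edges | $\tilde O(d/\delta)$ |
| Horn, linear recursion of rank $k\ge2$ | co-training ($k=2$) | $\tilde\Theta(d/\delta^k)$ |
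| Horn, nonlinear recursion | `mother` ⇔ `female` ∧ `parent` | $\tilde\Theta(d)\cdot2^{\Theta(1/\delta)}$ |
| not Horn under any renaming | exactly one of $L\ge3$ categories | no number suffices |

A joint optimizer needs $\tilde O(d/\delta)$ examples in every row. A single coupled self-training algorithm attains all of our upper bounds, and only its final thresholds change from case to case. For the graph-based ontologies of BBM it is also polynomial in $L$.

The results concern black-box use of the learners. The upper bounds assume exact weighted empirical risk minimization within each category. The lower bounds do not exclude algorithms that exploit the structure of a particular class.

**Related Work** Co-training (Blum & Mitchell, 1998) is the ontology of two equal labels. It has been analyzed under expansion, for learners that make one-sided errors (Balcan et al., 2004), and under weak dependence, for centered linear separators with a margin (Blum & Mansour, 2017). Work on neuro-symbolic learning characterizes when logical constraints identify the concepts (Wang et al., 2023; He & Li, 2025; Takemura et al., 2026). It does not address whether the joint optimization can be split by category. Our algorithm resembles posterior regularization (Ganchev et al., 2010). Hazan & Koren (2016) prove unconditional limits on optimization oracles in online learning.

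Several of our ideas come from robust constraint satisfaction. The geometric thresholds of Section 3.3 are due to Zwick (1998), and the doubling construction of Section 4.3 follows Guruswami & Zhou (2012). The link between linear programming and symmetric operations is from Kun et al. (2012). A link between linear propagation and polynomial loss appears in Dalmau & Krokhin (2013) and Dalmau et al. (2017). In that literature the loss arises because the instance is not quite satisfiable. Our instances are exactly satisfiable, and the loss comes from sampling. We also use the potential argument of Blackwell (1956) and the sparsification argument of Schapire et al. (1998).

## 2. The model

**Learning model:** There are $L\ge2$ categories. Category $i$ has an instance space $X_i$ and a class $C_i$ of Boolean functions with VC-dimension at most $d$. Examples $x=(x_1,\dots,x_L)$ come from an arbitrary distribution $D$. A classifier is a tuple of functions $h_i:X_i\to\{0,1\}$, and $h(x)=(h_1(x_1),\dots,h_L(x_L))$. The target is $c\in C_1\times\dots\times C_L$.

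**Ontology:** An ontology is a nonempty set $R\subseteq\{0,1\}^L$ with $c(x)\in R$ almost surely. We write $\mathrm{err}_{unl}(h)=\Pr[h(x)\notin R]$. Hidden constants may depend on $R$, except where $L$ is displayed.

**Seeds:** Each $X_i$ has a known subset on which $c_i=1$ and a known subset on which $c_i=0$. Either may be empty. A classifier *respects the seeds* if it agrees with $c$ on these sets. We assume that all members of $C_i$ do so, since overriding them on the seeds does not increase the VC-dimension.

**Separate learners:** The oracle for category $i$ takes points $x_i^1,\dots,x_i^m\in X_i$ and real weights $u^1,\dots,u^m$. It returns some $g\in C_i$ minimizing $\sum_s u^s g(x_i^s)$, which is weighted empirical risk minimization. A *decomposed* algorithm accesses the classes only through these oracles. It may evaluate returned hypotheses anywhere, compute without limit, and output any classifier. Its sample size depends only on $R$, $d$ and the parameters $\epsilon,\delta$ below.

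**Goal:** Let $\mathrm{dist}(h_i,c_i)=\min(\Pr[h_i\ne c_i],\Pr[h_i=c_i])$. As usual in co-training, we identify a hypothesis with its complement, since a few labeled examples decide between them.

Category $i$ is *$(\epsilon,\delta)$-determined* if every seed-respecting $h$ with $\mathrm{err}_{unl}(h)\le\delta$ has $\mathrm{dist}(h_i,c_i)\le\epsilon$. For co-training this is an expansion condition, because the unlabeled error is the probability that exactly one view is wrong.

An algorithm *learns from $R$* if, on every instance, with probability at least $2/3$ its output has $\mathrm{dist}(h_i,c_i)\le\epsilon$ for all $(\epsilon,\delta)$-determined $i$. By Theorem 11 of BBM, the sets $\{x:h(x)\notin R\}$ with $h\in\prod_i C_i$ have VC-dimension $O(dL\log dL)$. So a joint optimizer learns from any $R$ with $\tilde O(dL/\delta)$ examples.

### 2.1. Types of ontologies

A *rule* $B\to i$, where $i\notin B$, says that if all categories in the *body* $B$ are positive then so is the *head* $i$. An *exclusion* $B\to\bot$ says that the categories in $B$ are not all positive. An ontology is *Horn* if it can be described by rules and exclusions. Equivalently, it is closed under coordinatewise AND (Horn, 1951). A *renaming* exchanges the two labels of some categories, which does not change the learning problem.

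Let $R$ be Horn. A rule $B\to i$ that holds in $R$ is *prime* if some $y\in R$ is positive on all of $B$, and no rule $B'\to i$ with $B'\subsetneq B$ holds. Every valid rule follows from a prime rule or a valid exclusion, so these describe $R$.

Form a directed graph with an arc $j\to i$ whenever $j$ is in the body of a prime rule with head $i$. A member of the body is *recursive* if it lies in the strongly connected component of the head. We call $R$ *linear* if no prime rule has two recursive members.

In a linear ontology, an arc $j\to i$ is *heavy* if some prime rule with head $i$ has both a recursive member and the nonrecursive member $j$. The *level* $\ell(i)$ is defined as follows.

- If $i$ cannot be reached from a directed cycle, then $\ell(i)=1$.
- Otherwise, $\ell(i)$ is $2$ plus the largest number of heavy arcs on a walk that starts on a cycle and ends at $i$.

Heavy arcs join different components, so levels are finite. Levels never decrease along an arc, and they increase strictly along a heavy arc. The *rank* of $R$ is the largest level.

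Every rank occurs. Rank 1 means that the graph is acyclic. For rank $r+1$, take the rules $b_t\to a_t$ for $1\le t\le r$, the rule $a_1\to b_1$, and the rules $\{a_t,a_{t-1}\}\to b_t$ for $2\le t\le r$. The components are the pairs $\{a_t,b_t\}$, and each has a heavy arc to the next.

**Theorem 1** *Fix $R$ and $0<\epsilon<1/4$. The number $m$ of unlabeled examples that a decomposed algorithm needs in order to learn from $R$ is as follows.*

*(a) If some renaming of $R$ is Horn and linear of rank $k$, then $\tilde O(d/\delta^k)$ examples suffice. If $k\ge2$, then $\Omega(d/\delta^k)$ are necessary.*

*(b) If some renaming of $R$ is Horn and not linear, then $\tilde O(d)\cdot2^{O(1/\delta)}$ examples suffice, and $d\cdot2^{\Omega(1/\delta)}$ are necessary.*

*(c) If no renaming of $R$ is Horn, then no $m$ suffices.*

*The upper bounds use $L^3m^3$ oracle calls. The lower bounds hold for all sufficiently small $\delta$, all $d\ge30L$, and all algorithms making at most $2^{d/2}$ calls. Their constants depend only on $R$ and $\epsilon$.*

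### 2.2. Intuition and high-level idea

Separate oracles can optimize over *votes* among hypotheses, because that problem is convex. For a rule $B\to i$, they can ensure that the fraction of voters rejecting $i$ is at most the sum of the fractions rejecting the members of $B$. On new examples this holds up to an error of about $\sqrt{d/m}$ in the *square roots* of these fractions.

The votes must then be thresholded, and recursion makes this expensive. Around a cycle of rules, small errors add up. If the result feeds a second cycle at every turn, it is summed again, which costs another factor of $1/\delta$. If a rule has two recursive members, errors double at each turn.

To show that no other method does better, we hide the target among $2^d$ random functions. The algorithm sees only the probability that each point is negative. If these probabilities are nearly compatible with the ontology, no single oracle has a reason to return the target, although the categories jointly pin it down.

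## 3. Oracle-based learning

Fix a description of a Horn ontology $R$ by rules and exclusions, which we call its *clauses*. With the convention $z_\bot=0$, let

$$P=\Big\{z\in[0,1]^L:\ 1-z_i\le\sum_{j\in B}(1-z_j)\ \text{ for every clause } B\to i\Big\}.$$

This is a convex set containing $R$.

**Algorithm CoupledVote:**
Given unlabeled examples $x^1,\dots,x^m$ and thresholds $\theta_1,\dots,\theta_L\in(0,1)$:

1. Set $u^s=0\in\mathbb R^L$ for each example $s$, and let $T=L^2m^3$.
2. For $t=1,\dots,T$:
   - For each example $s$, choose a pseudo-label $z^{s,t}\in P$ maximizing $\langle u^s,z\rangle$.
   - For each category $i$, call its oracle on the points $x_i^s$ with weights $u_i^s$, obtaining $g_i^t$.
   - For each $s$, add $g^t(x^s)-z^{s,t}$ to $u^s$.
3. Let $q_i(x_i)$ be the fraction of rounds with $g_i^t(x_i)=0$, and let $\rho_i=\sqrt{q_i}$. Output the classifier with $h_i(x_i)=1$ if and only if $\rho_i(x_i)\le\theta_i$.

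The output respects the seeds, since the vote is unanimous on them. With $\rho_\bot=1$ and $\rho_B=(\rho_j)_{j\in B}$, define the *slack* of the vote at $x$ by

$$\sigma(x)=\max\Big(0,\ \max_{B\to i}\big(\rho_i-\|\rho_B\|_2\big)\Big).$$

We bound the slack first on the sample and then on the distribution.

**Lemma 2** *Every training example has $\sigma(x^s)\le m^{-1/2}$.*

**Proof:** Since $c_i\in C_i$ and $c(x^s)\in P$, in each round we have

$$\sum_s\langle u^s,g^t(x^s)\rangle\le\sum_s\langle u^s,c(x^s)\rangle\le\sum_s\langle u^s,z^{s,t}\rangle.$$

So $\sum_s\|u^s\|_2^2$ grows by at most $mL$ per round. At the end, $\|u^s\|_1/T\le L\sqrt{m/T}=1/m$.

The vector $u^s/T$ is the average vote at $x^s$ minus the average pseudo-label, and the latter lies in $P$. Hence $q_i\le\sum_{j\in B}q_j+1/m$ for every clause, where $q_\bot=1$. Now take square roots. ■

**Lemma 3** *Let $\eta=c_0L^2d\ln^2(mL)/m$, for a large absolute constant $c_0$. With probability at least $19/20$ over the sample,*

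$$\Pr_{x\sim D}[\sigma(x)\ge\gamma]\le\eta/\gamma^2\ \text{ for all }\gamma>0,\qquad\text{and hence}\qquad \mathbf E[\sigma]\le2\sqrt\eta.\tag{1}$$

**Proof:** We may assume that $m$ is large, since otherwise $\eta\ge1$. Fix $\gamma\in[4/\sqrt m,1]$ and let $n=\lceil64L\ln(2Lm^2)/\gamma^2\rceil$. For each category, draw $n$ of its $T$ voters independently and uniformly. Write $\tilde\rho$ and $\tilde\sigma$ for the quantities defined by this smaller vote.

Bernoulli relative entropy satisfies $\mathrm{KL}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$. So at any fixed $x$, the Chernoff bound gives

$$\Pr\big[|\tilde\rho_i-\rho_i|>\gamma/(8\sqrt L)\big]\le2e^{-n\gamma^2/(64L)}\le\frac1{Lm^2}.$$

Changing each $\rho_i$ by at most $\tau$ changes $\sigma$ by at most $2\sqrt L\,\tau$. Thus $|\tilde\sigma(x)-\sigma(x)|\le\gamma/4$ except with probability $1/m^2$. By the union bound and Markov's inequality, some draw satisfies this at every training example and on all but a $1/m$ fraction of $D$.

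For that draw, let $Z=\{x:\tilde\sigma(x)>\gamma/2\}$. By Lemma 2, $Z$ contains no training example. Also $\Pr[\sigma>\gamma]\le D(Z)+1/m$.

The set $Z$ is specified by $n$ members of each $C_i$. By Sauer's lemma, sets of this form induce at most $(2m+1)^{dnL}$ patterns on $2m$ examples. The double-sampling bound (Blumer et al., 1989) shows that, with probability at least $1-1/(20m)$, every such set that misses the sample has mass

$$O\Big(\frac{dnL\ln m}{m}\Big)=O\Big(\frac{L^2d\ln^2(mL)}{m\gamma^2}\Big).$$

Take a union bound over the powers of two in $[4/\sqrt m,1]$. This gives the tail bound for all $\gamma\in(8/\sqrt m,1]$, and it is trivial for other $\gamma$. Integrating $\min(1,\eta/\gamma^2)$ gives the bound on the mean. ■

In the next three subsections we assume (1) and choose the thresholds at random. The expectation of $\mathrm{err}_{unl}(h)$ is over this choice.

### 3.1. Graph-based ontologies

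We start with the ontologies of BBM. Their clauses are subset edges $j\to i$ and NAND edges $\{i,j\}\to\bot$.

**Theorem 4** *For a graph-based ontology there are thresholds with $\mathbf E[\mathrm{err}_{unl}(h)]\le16L^2(\eta+\sqrt\eta)$. If the subset edges have no directed cycle, the term $\sqrt\eta$ can be dropped.*

**Proof:** Number the strongly connected components of the subset edges in topological order, and let $r(i)\in\{1,\dots,L\}$ be the number of the component of $i$. Draw $\xi$ uniformly from $[0,1/2]$ and set $\theta_i=(r(i)+\xi)/(4L)\le3/8$.

A violated NAND edge gives $\sigma\ge1-3\sqrt2/8\ge1/(4L)$. A violated subset edge between two components also gives $\sigma\ge1/(4L)$. By (1), this has probability at most $16L^2\eta$.

A violated edge $j\to i$ inside a component gives $\rho_i-\sigma\le\rho_j\le\theta_i<\rho_i$. For fixed $x$ and $i$, this has probability at most $8L\sigma$ over $\xi$. Sum over $i$ and use $\mathbf E[\sigma]\le2\sqrt\eta$. ■

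So $\tilde O(L^6d/\delta^2)$ examples suffice for every graph-based ontology, and $\tilde O(L^4d/\delta)$ for an acyclic one. Apart from the oracle calls, the algorithm only solves linear programs of polynomial size.

### 3.2. Linear recursion

**Theorem 5** *Let $R$ be linear of rank $k$, described by its prime rules and valid exclusions. There are thresholds with $\mathbf E[\mathrm{err}_{unl}(h)]=O(\eta^{1/k})$.*

**Proof:** Let $\zeta=\eta^{1/k}$, which we may assume is at most 1. Number the strongly connected components of the graph of Section 2.1 in topological order, writing $r(i)$ as before. Draw one $\xi$ uniformly from $[1,2]$, and set

$$t_i=(4L)^{r(i)-L-1}\,\zeta^{(k-\ell(i))/2},\qquad\theta_i=\xi t_i\le\frac1{2L}.$$

Categories in the same component have equal thresholds. An arc $j\to i$ between components has $t_j\le t_i/(4L)$, and a heavy arc has $t_j\le\sqrt\zeta\,t_i/(4L)$. We show that each clause is violated with probability $O(\zeta)$.

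*Case 1: an exclusion.* A violation gives $\|\rho_B\|_2\le1/2$, so $\sigma\ge1/2$. This has probability at most $4\eta$.

*Case 2: a rule $B\to i$ with no recursive member.* A violation gives $\|\rho_B\|_2\le\sum_{j\in B}2t_j\le t_i/2$ and $\rho_i>t_i$. So $\sigma\ge t_i/2$, which has probability at most $4\eta/t_i^2$. This is $O(\zeta)$, because $t_i^2=\Omega(\zeta^{k-1})$.

*Case 3: a rule $B\to i$ with one recursive member.* That member has threshold $\theta_i$, and the arcs from the other members are heavy. A violation therefore gives

$$\theta_i<\rho_i\le\sigma+\sqrt{\theta_i^2+\zeta t_i^2}\le\sigma+\theta_i+\zeta t_i.$$

For fixed $x$, this confines $\theta_i$ to an interval of length $\sigma+\zeta t_i$, which has probability at most $\sigma/t_i+\zeta$. Since $i$ lies on a cycle, $\ell(i)\ge2$ and $t_i=\Omega(\zeta^{k/2-1})$. Averaging over $x$ gives $2\zeta^{k/2}/t_i+\zeta=O(\zeta)$. ■

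### 3.3. General Horn ontologies

**Theorem 6** *For every Horn ontology and every integer $K\ge1$, there are thresholds with $\mathbf E[\mathrm{err}_{unl}(h)]\le L/K+\eta(2L)^{2K}$.*

**Proof:** Draw $r$ uniformly from $\{1,\dots,K\}$ and give every category the threshold $\theta=(2L)^{-r}$. By (1), we have $\sigma<(2L)^{-K}$ except with probability $\eta(2L)^{2K}$. Fix such an $x$.

No exclusion is violated at $x$, since that would give $\sigma\ge1-L\theta\ge1/2$. A violated rule with head $i$ gives $\theta<\rho_i\le\sigma+L\theta\le2L\theta$. For each $i$, this holds for at most one value of $r$. ■

### 3.4. Implications

The upper bounds of Theorem 1 now follow. In case (a), Theorem 5 gives expected unlabeled error at most $\delta/4$ with $m=\tilde O(d/\delta^k)$. In case (b), Theorem 6 with $K=\lceil8L/\delta\rceil$ gives the same with $m=\tilde O(d)\cdot2^{O(1/\delta)}$. By Markov's inequality, $\mathrm{err}_{unl}(h)\le\delta$ with probability at least $1-1/20-1/4>2/3$. When this happens, every determined category has been learned.

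A category that the ontology constrains from one side only need not be determined. BBM handle such categories by generalizing as far as possible, and ask for an iterative procedure that needs neither a NAND edge at every category nor a ban on "barely safe" extensions. With our oracles in place of their extension procedure, the standard reduction from one-sided data to cost-sensitive learning provides one.

Their assumptions are that the ontology is a graph without isolated vertices, that $\alpha\le\Pr[c_i=1]\le1-\alpha$, and that the views are weakly dependent. We use the last assumption only through their Lemmas 5 and 6. These give a $\beta>0$ such that, whenever an edge forbids the labels $(a,b)$ on the categories $(i,j)$,

$$\Pr[g=a,\ g'=b]\ge\beta\,\Pr[g=a\mid c_i\ne a]\,\Pr[g'=b]\qquad\text{for all } g\in C_i,\ g'\in C_j.\tag{2}$$

**Proposition 7** *Under these assumptions, suppose we are given initial hypotheses $s_i\in C_i$ with $s_i\le c_i$ and $\Pr[s_i=1]\ge\alpha_0$. Then $L$ oracle calls, made in two rounds, give $\Pr[h(x)\ne c(x)]\le\epsilon$ with probability at least $2/3$. The sample size is polynomial in $d$, $L$, $1/\epsilon$, $1/\alpha$, $1/\alpha_0$ and $1/\beta$.*

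**Proof:** Let $\alpha_1=\min(\alpha_0,\alpha/2)$, $W=2/(\beta\alpha_1)$ and $\tau=\min(\alpha/2,\ \epsilon/(L(W+1)))$. Consider an edge as in (2) and some $g'$ with $\Pr[g'=b]\ge\alpha_1$. Define

$$J(g)=W\Pr[g=a,\ g'=b]-\Pr[g=a].$$

By (2), $J(g)\ge\Pr[g\ne c_i]-\Pr[c_i=a]$. Since the target obeys the edge, $J(c_i)\le W\Pr[g'=b,\ c_j\ne b]-\Pr[c_i=a]$. The function $J$ is linear in $g$, so one oracle call on a fresh sample of polynomial size minimizes it to within $\tau$, except with probability $1/(3L)$. The result has error at most $\tau+W\Pr[g'=b,\ c_j\ne b]$.

In the first round, treat each category that is on a NAND edge or at the superset end of a subset edge. Here $b=1$, and taking $g'=s_j$ gives error at most $\tau$. Each remaining category is a subset of a category $j$ that has just been treated. Here $b=0$, and taking $g'=h_j$ gives error at most $(W+1)\tau$. ■

## 4. Lower bounds

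### 4.1. Hiding the target

We reduce the lower bounds to the construction of a finite object.

A *gadget* consists of a distribution $\mu$ on $R$ and rational *announced values* $v_1,\dots,v_L\in[0,1]$. Its *cost* is $\sum_j\mathrm{KL}(\mu[y_j=0]\,\|\,v_j)$, which must be finite. The gadget is *truthful* if $v_j=\mu[y_j=0]$ for all $j$, and then its cost is zero.

A *cell rule* assigns a bit $\bar h_j(v,b)$ to each category $j$, value $v$ and label $b$, subject to $\bar h_j(0,\cdot)=1$ and $\bar h_j(1,\cdot)=0$. It *passes* a gadget if

$$\big(\bar h_1(v_1,y_1),\dots,\bar h_L(v_L,y_L)\big)\in R\quad\text{ for every } y \text{ with } \mu(y)\ge1/2.$$

A *trap* for category $i$ is a list of gadgets such that every cell rule passing all of them has $\bar h_i(\frac12,0)\ne\bar h_i(\frac12,1)$. Its size is the length of the list, and its cost is the sum of the costs.

**Lemma 8** *Suppose $R$ has a trap for $i$ of size $n$ and cost $\kappa$. Let $\delta\le\epsilon^2/(2^{L+4}n)$, $d\ge30L$ and $m\kappa\le dn/30$. Consider any decomposed algorithm that uses $m$ examples and at most $2^{d/2}$ calls. There is an instance in which $i$ is $(\epsilon,\delta)$-determined, but the output has $\mathrm{dist}(h_i,c_i)\ge1/2-\epsilon$ with probability at least $3/4$.*

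**Proof:** *The instance.* Category $i$ takes both labels in $R$. Otherwise, take the cell rule with $\bar h_j(v,b)=b$ for $0<v<1$, which passes every gadget, and change the unused one of its two entries $\bar h_i(\frac12,\cdot)$. This would defeat the trap. So there is a truthful gadget with $v_i=1/2$. Give it weight $1-\epsilon/2$, and give each gadget of the trap weight $\epsilon/(2n)$.

Let $N$ be a large multiple of the denominators of all announced values. The space $X_j$ has one *block* of $N$ points for each announced value $v$. A *random concept* labels a uniformly random set of $vN$ points of block $v$ negative and the rest positive, independently for each block. Block $0$ is the positive seed and block $1$ is the negative seed.

The class $C_j$ consists of $2^d$ independent random concepts, so its VC-dimension is at most $d$. The first is the target $c_j$, and the others are *decoys*. The oracle breaks ties by independent uniform priorities, one for each concept.

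The *cell* $(j,v,b)$ is the set of points in block $v$ of $X_j$ with $c_j=b$. To draw an example, choose a gadget by weight, draw $y\sim\mu$, and draw each $x_j$ independently and uniformly from the cell $(j,v_j,y_j)$. This cell is nonempty because the cost is finite. We have $c(x)=y\in R$.

*Category $i$ is determined.* Let $h$ respect the seeds and have $\mathrm{err}_{unl}(h)\le\delta$. Suppose that $h_i$ takes some value $b$ on at least an $\epsilon/2$ fraction of each of the cells $(i,\frac12,0)$ and $(i,\frac12,1)$. Define a cell rule $\bar h$ that equals $b$ on these two cells and equals the majority value of $h$ on every other cell.

Then $\bar h$ fails some gadget of the trap, at some $y$ with $\mu(y)\ge1/2$. This gadget and this $y$ are chosen with probability at least $\epsilon/(4n)$. Given that choice the views are independent, so $h$ agrees with $\bar h$ in all views with probability at least $(\epsilon/2)2^{-L}$. Hence $\mathrm{err}_{unl}(h)\ge\epsilon^2/(2^{L+3}n)>\delta$, a contradiction.

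So $h_i$ is within $\epsilon/2$ of a constant on each of the two cells, and the two constants differ. The other blocks have total mass at most $\epsilon/2$. Therefore $\mathrm{dist}(h_i,c_i)\le\epsilon$.

*The oracles do not reveal the target.* Below, $o(1)$ refers to $N\to\infty$ with everything else fixed. Define the *decoy run* by running the algorithm with the same sample and coins, but with all targets deleted from the classes. Every run is cut off after $2^{d/2}$ calls. Let $E_j$ be the event that some call to oracle $j$ in the decoy run would have returned $c_j$, had it been present. If no $E_j$ occurs, the real run equals the decoy run.

The event $E_j$ depends only on $c_j$, the sample, and independent randomness, namely the decoys, priorities and coins. Include in the sample the gadget used for each example. We compare three joint laws for $c_j$ and the sample:

- $\mathcal P$ is the true law.
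- $\mathcal P'$ is the same, except that the points in all views other than $j$ are independent and uniform in their blocks.
- $\mathcal Q$ makes the points in view $j$ independent and uniform in their blocks as well.

Under $\mathcal P$, condition on the gadgets, the labels, $c_j$ and view $j$. In every other view, the $m$ points are distinct with probability $1-o(1)$. The targets of those views are independent, and their laws are invariant under permutations of each block. So, given that the points are distinct, they are uniform over distinct choices from their blocks. Hence $\mathcal P$ and $\mathcal P'$ have total variation distance $o(1)$.

Under $\mathcal P'$, given $c_j$ and the gadget, $x_j$ is negative with probability $\mu[y_j=0]$. Under $\mathcal Q$ it is negative with probability $v_j$. In both cases it is uniform within its cell. So $\Delta_j=\mathrm{KL}(\mathcal P'\|\mathcal Q)$ equals $m$ times the weighted average of $\mathrm{KL}(\mu[y_j=0]\|v_j)$, and

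$$\sum_j\Delta_j\le m\kappa/n\le d/30.$$

The event $E_j$ is also the event that the target is returned in the run where only $c_j$ is restored. Under $\mathcal Q$, the $2^d$ concepts of $C_j$ with their priorities are exchangeable, and they are independent of the other inputs to that run. At most $2^{d/2}$ of them are returned, so $\mathcal Q(E_j)\le2^{-d/2}$.

The data processing inequality gives $\mathcal P'(E_j)\ln(1/\mathcal Q(E_j))\le\Delta_j+\ln2$. Therefore

$$\sum_j\mathcal P(E_j)\le\frac{d/30+L\ln2}{(d/2)\ln2}+o(1)<\frac15$$

for large $N$.

*The decoy run fails.* Condition on the sample, its true labels, the decoys, the priorities and the coins. This fixes the output $h$ of the decoy run. On block $1/2$, the target $c_i$ is still a uniformly random balanced labeling, subject to at most $m$ known values. So with probability $1-o(1)$, it agrees with $h_i$ on a $1/2\pm o(1)$ fraction of that block.

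The gadget of weight $1-\epsilon/2$ makes $x_i$ uniform on this block. Hence $\mathrm{dist}(h_i,c_i)\ge1/2-\epsilon$ for large $N$.

The real run therefore fails with probability at least $3/4$. By averaging, it does so for some fixed choice of the classes and priorities. ■

### 4.2. Ontologies that are not Horn

**Lemma 9** *If no renaming of $R$ is Horn, then $R$ has a trap of size $|R|^2$ and cost zero.*

**Proof:** Call $F=(F_1,\dots,F_L)$, with $F_j:\{0,1\}^2\to\{0,1\}$, a *merge* if $F_j(a,a)=a$ and applying $F$ coordinatewise maps $R\times R$ into $R$. Each $F_j$ is either a projection or symmetric, and the symmetric choices are AND and OR.

If $F$ and $G$ are merges, then so is $(y,y')\mapsto G(F(y,y'),F(y',y))$. It is symmetric at $j$ if $F_j$ is symmetric. It is also symmetric at $j$ if $F_j$ is a projection and $G_j$ is symmetric.

So if every category had a merge that is symmetric there, some merge would be symmetric everywhere. After renaming the categories where that merge is OR, the ontology would be closed under AND, and hence Horn. Therefore there is a category $i$ at which no merge is symmetric.

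For each pair $y,y'\in R$, take the truthful gadget with $\mu$ uniform on $\{y,y'\}$. A cell rule passing all of these defines a merge by $F_j(a,a')=\bar h_j(1-\frac{a+a'}2,\,a)$. Since $F_i$ is not symmetric, $\bar h_i(\frac12,0)\ne\bar h_i(\frac12,1)$. ■

For example, let $R$ consist of the unit vectors, so that exactly one category is positive. A merge that is symmetric everywhere maps the $i$th and $j$th unit vectors into $R$ only if exactly one of $F_i,F_j$ is OR. For $L\ge3$ this cannot hold for all pairs.

### 4.3. Recursive Horn ontologies

**Lemma 10** *Let $R$ be Horn and let $K\ge2$ be even. If $R$ is not linear, it has a trap of size $O(K)$ and cost $O(2^{-K})$. If $R$ is linear of rank $k\ge2$, it has a trap of size $O(K)$ and cost $O(K^{1-k})$.*

**Proof:** Write $A^+(j,v)$ for the statement $\bar h_j(v,1)=1$, and $A^-(j,v)$ for the statement $\bar h_j(v,0)=1$. For every cell rule, $A^+(j,0)$ is true and $A^-(j,1)$ is false. It is enough to find a category $i$ and gadgets that force

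$$A^+(i,\tfrac12)\qquad\text{and}\qquad A^-(i,\tfrac12)\Rightarrow A^-(i,1).\tag{3}$$

Consider any prime rule $B\to i$. Some $y^0\in R$ is positive on all of $B\cup\{i\}$. By minimality of $B$, for each $j\in B$ there is $y^j\in R$ whose only zeros in $B\cup\{i\}$ are $j$ and $i$.

Given rationals $q_j\ge0$ for $j\in B$ with sum $q\le1$, let $\mu(y^j)=q_j$ and $\mu(y^0)=1-q$. The truthful gadget announces $q_j$ for $j$ and $q$ for $i$. Applying the rule at $y^0$ or at $y^a$ shows that a passing cell rule satisfies the following.

- (+) If $q\le1/2$, and $A^+(j,q_j)$ holds for all $j\in B$, then $A^+(i,q)$ holds.
- (−) If $q_a\ge1/2$, $A^-(a,q_a)$ holds, and $A^+(j,q_j)$ holds for all other $j\in B$, then $A^-(i,q)$ holds.

Members of $B$ that we do not mention get $q_j=0$. We build three operations from these gadgets.

*Transport.* Using a single nonzero $q_j$, we can move $A^+(\cdot,v)$ for $v\le1/2$, and $A^-(\cdot,v)$ for $v\ge1/2$, along any arc. So we can move them along any directed path, at no cost.

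*Drift.* Let $j\to i$ be an arc and let $0\le v<v'\le1/2$. Take $q_j=v$, but announce $v'$ for the head. The argument for (+) gives $A^+(j,v)\Rightarrow A^+(i,v')$. Alternatively, take $q_j=1-v$, but announce $1-v'$ for $j$. The argument for (−) gives $A^-(j,1-v')\Rightarrow A^-(i,1-v)$. Either gadget has cost

$$\mathrm{KL}(v\|v')\le\frac{(v'-v)^2}{v'(1-v')}\le\frac{2(v'-v)^2}{v'}.$$

*Ramp.* Let $i$ lie on a cycle, let $0<Q\le1/2$ be rational, and put $w_r=Q(r/K)^2$. Go around the cycle $K$ times. On trip $r$, drift from $w_{r-1}$ to $w_r$ on one arc and transport along the others. Since $w_r-w_{r-1}\le2rQ/K^2$, each trip costs at most $8Q/K^2$. This forces $A^+(i,Q)$ with $O(K)$ gadgets of total cost at most $8Q/K$. The other kind of drift, used in the reverse order, forces $A^-(i,1-Q)\Rightarrow A^-(i,1)$ at the same cost.

*Case 1: $R$ is not linear.* Let $B\to i$ be a prime rule with recursive members $a$ and $b$. One drift from $A^+(a,0)$ gives $A^+(i,2^{-K})$, at cost at most $2^{1-K}$. All other gadgets will be truthful.

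Given $A^+(i,v)$ with $v\le1/4$, transport it to $a$ and to $b$. Then (+) with $q_a=q_b=v$ gives $A^+(i,2v)$. After $K-1$ doublings we have $A^+(i,\frac12)$.

Now suppose that $A^-(i,\frac12)$ holds. Transport it to $a$, and transport $A^+(i,\frac12)$ to $b$. Then (−) with $q_a=q_b=1/2$ gives $A^-(i,1)$. This is (3).

*Case 2: $R$ is linear of rank 2.* Take any $i$ on a cycle. The two ramps with $Q=1/2$ give (3), at cost at most $8/K$.

*Case 3: $R$ is linear of rank $k\ge3$.* There is a walk that starts at a category $i_0$ on a cycle and contains $k-2$ heavy arcs. A ramp gives $A^+(i_0,K^{2-k})$ at cost at most $8K^{1-k}$. All other gadgets will be truthful.

Follow the walk by transport. Suppose we reach a heavy arc $j\to i$ knowing $A^+(j,v)$. The rule that makes this arc heavy has a recursive member $a$. For an integer $0\le r<K$, transport from $i$ to $a$ and then use the gadget with $q_a=rv$ and $q_j=v$. This gives

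$$A^+(i,rv)\Rightarrow A^+(i,(r+1)v)\qquad\text{if }(r+1)v\le\tfrac12,$$

$$A^-(i,rv)\Rightarrow A^-(i,(r+1)v)\qquad\text{if }\tfrac12\le rv\text{ and }(r+1)v\le1.$$

At each of the first $k-3$ heavy arcs, start from $A^+(i,0)$ and apply the first implication $K$ times to obtain $A^+(i,Kv)$. We then reach the last heavy arc with $v=1/K$. There, $K/2$ uses of the first implication give $A^+(i,\frac12)$, and $K/2$ uses of the second give $A^-(i,\frac12)\Rightarrow A^-(i,1)$. This is (3).

Each case uses $O(K)$ gadgets. ■

**Proof of the lower bounds in Theorem 1:** Let $n=\lfloor\epsilon^2/(2^{L+4}\delta)\rfloor$. Adding truthful gadgets to a trap leaves it a trap of the same cost. So for small $\delta$, Lemma 9 or Lemma 10 with $K=\Theta(n)$ gives a trap of size exactly $n$. Its cost $\kappa$ is $O(n^{1-k})$ in case (a), $2^{-\Omega(n)}$ in case (b), and $0$ in case (c).

Since $1/2-\epsilon>\epsilon$, Lemma 8 shows that an algorithm that learns from $R$ must have $m\kappa>dn/30$. This gives $m=\Omega(d/\delta^k)$ in case (a) and $m\ge d\cdot2^{\Omega(1/\delta)}$ in case (b). In case (c) it is impossible. ■

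## 5. Open Problems

Our classification is for binary categories. The analogue for categories with more labels is open, and so is the power of oracles that train a bounded number of categories together. The constants in Theorem 5 can be at least exponential in $L$, and we would like to know which families beyond graphs admit polynomial dependence. Finally, one can add the tightness objective of BBM to the definition of a determined category. Proposition 7 covers this under weak dependence, but we do not know the classification for arbitrary distributions.
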